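# Integrated conditional moment test and its critical dimensions: how many covariates are too many?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bierens' integrated conditional moment test works when the number $p$ of covariates is fixed and degenerates when $p/\log n\to\infty$. For linear null models with i.i.d. covariate components, we find where it stops working and why. First, we derive a formula for its size under the wild bootstrap. With standard normal covariates and Mammen's multipliers, the size falls to zero within a bounded distance of $p=2\log n/\log5$, and rises to one at an explicit multiple of $\sqrt n$. The power falls to zero at $p=3\log n/\log3$. All three changes are caused by the diagonal terms of the statistic. Second, we obtain the normal and stable limits of the off-diagonal part. Third, we show that a residual bootstrap test based on this part is consistent exactly when $\limsup p/\log n$ is at most an entropy constant, which equals $4/(\log3-2/3)\approx9.26$ for normal covariates. We also find its local detection rate. Beyond this constant, each alternative produces the same limit law as some correctly specified model.

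## 1. Introduction

The integrated conditional moment (ICM) test of Bierens (1982) checks a regression model through the Fourier transform of its residuals $\hat\eta_j$. With the standard normal weight (Escanciano 2006), the statistic is
$$ICM_n=\frac1n\sum_{j,k=1}^n\hat\eta_j\hat\eta_kK(X_j,X_k),\qquad K(x,y)=\exp(-\|x-y\|^2/2).$$
Its critical value is usually taken from the wild bootstrap. Tan and Zhu (2019) reported that this test behaves well with fewer than five covariates, but hardly ever rejects with eight covariates and $n=100$. They attributed this to the decay of $K(X_j,X_k)$ and developed a test based on dimension reduction.

The decay is only part of the explanation, because a bootstrap test is unchanged when its statistic is rescaled. We therefore ask: **in which dimension does the ICM test stop working, and what stops it?**

We study the setting in which the failure was observed. The data are $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and
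$$Y=\beta_0^\top X+\eta,\qquad \eta=r_nG(U)+\varepsilon. \tag{1.1}$$
Here $U$ consists of the first $q$ components of $X$, $q$ is fixed, and $0\le r_n\le1$. The null hypothesis $H_0$ is $r_n=0$, the global alternative $H_1$ is $r_n=1$, and $H_{1n}$ denotes a general sequence. If $X\sim N(0,I_p)$, rotation invariance extends all our results to the multiple-index alternatives $G(B^\top X)$ with an arbitrary orthonormal $p\times q$ matrix $B$.

Let $\hat\eta_j$ be the least squares residuals and write $K_{jk}=K(X_j,X_k)$. Then
$$ICM_n=\hat\sigma^2+\frac2nS_n,\qquad \hat\sigma^2=\frac1n\sum_j\hat\eta_j^2,\qquad S_n=\sum_{j<k}K_{jk}\hat\eta_j\hat\eta_k. \tag{1.2}$$
We find five thresholds for $p/\log n$. For standard normal covariates and nominal level $\alpha$, they are as follows.

| Threshold | What changes there |
|---|---|
| $2/\log5\approx1.24$ | The size with Mammen's multipliers goes from $\alpha$ to $0$. |
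| $4/\log5\approx2.49$ | The size with Rademacher multipliers goes from $\alpha$ to $1$. |
| $3/\log3\approx2.73$ | The power with Mammen's multipliers goes from $1$ to $0$. |
| $4/(\log5-4/5)\approx4.94$ | The null limit of $S_n$ turns from normal to stable. |
| $4/(\log3-2/3)\approx9.26$ | $S_n$ ceases to give a consistent test. |

A calculation with means and variances misses the last threshold. Ignoring estimation, the mean of $S_n$ under $H_1$ becomes negligible against its null standard deviation at $p/\log n=4/\log(9/5)\approx6.81$. Consistency nevertheless persists up to $9.26$. In that range the variance comes from pairs of points so close that a typical sample contains none.

For fixed $p$, the wild bootstrap for residual-based model checks goes back to work such as Stute, González Manteiga and Presedo Quindimil (1998). When $p/\log n\to\infty$ and $p^2/n\to0$, the ICM statistic and its bootstrap version are known to converge to a common constant; see the account in Section 2 of Hu, Li and Xia (2026). This is the closest earlier result we know. It does not determine the rejection probability, and its range begins after all five thresholds. That paper and Tan, Guo and Zhu (2022) go on to construct different statistics. Huang, Liu, Duncan and Gandy (2023) approximate high-dimensional U-statistics by Gaussian quadratic forms. Their bounds involve a moment ratio that grows exponentially in $p$ here.

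Two entropy thresholds separating normal and stable limits are familiar from the random energy model (Derrida 1981; Bovier, Kurkova and Löwe 2002; Ben Arous, Bogachev and Molchanov 2005). Biroli and Mézard (2024) carried that picture to kernel density estimation, and we borrow it too. Those works treat sums of independent positive terms. The terms of $S_n$ are dependent, have both signs and involve $p$ estimated parameters. We handle the dependence by removing atypical points before a Poisson approximation, a device used by Jammalamadaka and Janson (2015) for largest interpoint distances. See Heiny and Kleemann (2023) for such distances in high dimension.

Section 2 treats the wild bootstrap test and Section 3 the statistic $S_n$. Section 4 gives the test that attains the last threshold. Section 5 compares the size formula with published simulations, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

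## 2. Size and power of the classic ICM test

Throughout, $p\to\infty$ as $n\to\infty$, $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. A prime on a random variable denotes an independent copy. We impose the following regularity conditions, in which $G$ and the laws of $\xi$ and $\varepsilon$ do not depend on $n$.

(A1). The components of $X$ are i.i.d. copies of a sub-Gaussian variable $\xi$ with mean zero and a density.

(A2). The error $\varepsilon$ is independent of $X$, with $E\varepsilon=0$, $E\varepsilon^2=\sigma^2>0$ and $E\varepsilon^8<\infty$.

(A3). $0<EG(U)^8<\infty$ and $E[G(U)U]=0$, and $G(U)+\varepsilon$ takes both signs with positive probability.

The variance of $\xi$ is unrestricted, so every fixed bandwidth is covered. The orthogonality in (A3) only moves the linear part of $G$ into $\beta_0$. The sign condition holds, for example, if $EG(U)=0$ or if $\varepsilon$ is normal.

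For $s\ge0$, put
$$\kappa_s=EK(\xi,\xi')^s,\qquad Q=\kappa_1^{-q}E[G(U)G(U')K(U,U')].$$
Then $EK_{12}^s=\kappa_s^p$. Also $Q>0$, since $\kappa_1^qQ=\int|E[G(U)e^{\mathrm it^\top U}]|^2\phi(t)\,dt$, where $\phi$ is the standard normal density. For $\xi\sim N(0,1)$ we have $\kappa_s=(1+2s)^{-1/2}$.

The wild bootstrap forms $Y_j^*=\hat\beta^\top X_j+\hat\eta_jV_j$, refits the model and recomputes the statistic, giving $ICM_n^*$. The multipliers $V_j$ are i.i.d. and bounded, with mean zero and variance one. The test rejects if $ICM_n$ exceeds the conditional $(1-\alpha)$-quantile of $ICM_n^*$. Let $\tau^2=\mathrm{Var}(V_1^2)$. Mammen's (1993) two-point law has $\tau=1$, and the Rademacher law has $\tau=0$.

**Theorem 2.1.** *Assume (A1), (A2) and $p=o(n)$. Put $w_n=2n\kappa_2^p$ and $b=\tau(E\varepsilon^4)^{1/2}/\sigma^2$. If $\tau>0$, assume that $z_\alpha b$ is not a limit point of $p/\sqrt n$. Under $H_0$, the rejection probability is*
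$$1-\Phi\Big(z_\alpha\sqrt{1+b^2/w_n}-\frac{p}{\sqrt{nw_n}}\Big)+o(1). \tag{2.1}$$

For $\tau>0$, this tends to $\alpha$ exactly when $n\kappa_2^p\to\infty$. If $n\kappa_2^p\to0$, it tends to zero when $\limsup p/\sqrt n<z_\alpha b$ and to one when $\liminf p/\sqrt n>z_\alpha b$. For $\tau=0$, it tends to $\alpha$ exactly when $n\kappa_2^{p/2}/p\to\infty$, and to one when this ratio tends to zero.

Both corrections in (2.1) come from the diagonal term $\hat\sigma^2$ in (1.2). The multipliers add noise of order $\tau/\sqrt n$ to it, and refitting lowers it by about $\sigma^2p/n$. Neither effect has a counterpart in $ICM_n-\hat\sigma^2$.

**Theorem 2.2.** *Assume (A1)–(A3), $\tau>0$ and $p=o(\sqrt n)$. Suppose that $H_1$ holds and $n^{3/2}\kappa_1^pQ\to\ell\in[0,\infty]$. The rejection probability tends to one if $\ell>z_\alpha\tau(E\eta^4)^{1/2}$, and to zero if $\ell<z_\alpha\tau(E\eta^4)^{1/2}$.*

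## 3. Asymptotic properties of the off-diagonal statistic

We now discard the diagonal. Define
$$\Lambda(s)=\log\kappa_s,\qquad J(s)=s\Lambda'(s)-\Lambda(s).$$
Let $\pi_s$ be the law with density $K(x,y)^s/\kappa_s$ relative to the law $\pi_0$ of $(\xi,\xi')$. Then $J(s)$ is the relative entropy of $\pi_s$ with respect to $\pi_0$. It is strictly increasing, because $J'(s)=s\Lambda''(s)$. It tends to infinity, because $\pi_s$ concentrates near the diagonal, which is a $\pi_0$-null set.

When $p/\log n\to c\in[0,\infty]$, define $\nu\in[0,\infty]$ and the critical constant $c_*$ by
$$J(\nu)=2/c,\qquad c_*=2/J(1).$$
Thus $c\le c_*$ is equivalent to $\nu\ge1$. For normal covariates, $2J(s)=\log(1+2s)-2s/(1+2s)$. Further, put
$$N=\binom n2,\qquad L_n=\sum_{j<k}K_{jk},\qquad F_n^2=\sum_{j<k}K_{jk}^2,$$
and choose $a_n$ with $N\,\mathbb P(K_{12}>a_n)=1$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, independent of all other variables.

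### 3.1 Limiting null distribution

**Theorem 3.1.** *Assume (A1), (A2), $H_0$ and $p/\log n\to c<\infty$. The following limits hold in distribution.*

*(1) If $\nu\ge2$, then $S_n/(\sigma^2F_n)\to N(0,1)$.*

*(2) If $\nu<2$, then $S_n/a_n\to\sum_i\Gamma_i^{-1/\nu}\varepsilon_i\varepsilon_i'$, a $\nu$-stable variable. Here all $\varepsilon_i,\varepsilon_i'$ are independent copies of $\varepsilon$.*

### 3.2 Limiting behaviour under the alternative hypotheses

For $y\in\mathbb R^n$, write $S(y)=\sum_{j<k}K_{jk}y_jy_k$. As arguments of $S$, the symbols $\varepsilon$ and $\eta$ denote the corresponding sample vectors.

**Theorem 3.2.** *Assume (A1)–(A3) and $p/\log n\to c\le c_*$. Under $H_{1n}$,*
$$S_n=S(\varepsilon)+r_n^2QL_n+o_p(F_n+r_n^2L_n),\qquad S(\varepsilon)=O_p(F_n). \tag{3.1}$$
*Moreover, $F_n=o_p(L_n)$ and $(F_n/L_n)^{1/2}=n^{-\rho(c)+o_p(1)}$, where*
$$\rho(c)=\max_{1\le s\le2}\Big\{1-\frac1s-\frac c2\Big(\frac{\Lambda(s)}s-\Lambda(1)\Big)\Big\}. \tag{3.2}$$
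*This exponent is positive for $c<c_*$, with $\rho(0)=1/2$ and $\rho(c_*)=0$.*

Comparing the mean with the standard deviation corresponds to $s=2$ in (3.2). That choice is the maximizer only for $c\le2/J(2)$.

To describe what happens beyond $c_*$, put $W_n^2=\sum_{j<k}K_{jk}^2\hat\eta_j^2\hat\eta_k^2$. The ratio $S_n/W_n$ is Zheng's (1996) statistic with a Gaussian kernel and a fixed bandwidth; see Fan and Li (2000) for this connection. Let $\tilde a_n$ be the constant $a_n$ for dimension $p-q$.

**Theorem 3.3.** *Assume (A1)–(A3) and $p/\log n\to c\in(c_*,\infty)$. Under $H_1$,*
$$\Big(\frac{S_n}{\tilde a_n},\frac{W_n^2}{\tilde a_n^2}\Big)\to\Big(\sum_i\Gamma_i^{-1/\nu}h_i,\ \sum_i\Gamma_i^{-2/\nu}h_i^2\Big) \tag{3.3}$$
*in distribution, where the $h_i$ are independent copies of $h=\eta\eta'K(U,U')$.*

*There is a null model with the same covariates, and with another error law satisfying (A2), under which the left side of (3.3) has the same limit. For any constants $t_n$, the tests $\{S_n>t_n\}$ and $\{S_n/W_n>t_n\}$ have the same rejection probability under this null as under $H_1$, up to $o(1)$.*

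## 4. Bootstrap approximation

Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from the empirical law of the centred residuals, and keep the covariates fixed. The *diagonal-free test* rejects if $S_n$ exceeds the conditional $(1-\alpha)$-quantile $\hat t_\alpha$ of $S(\varepsilon^*)$. It does not require knowledge of $\nu$.

**Theorem 4.1.** *Under (A1)–(A3), the diagonal-free test has the following properties.*

*(i) If $p=O(\log n)$, its size tends to $\alpha$.*

*(ii) Let $p/\log n\to c\le c_*$. Its power under $H_{1n}$ tends to one if $r_n^2L_n/F_n\to\infty$ in probability, and to $\alpha$ if $r_n^2L_n/F_n\to0$ in probability. Its detection rate is therefore $n^{-\rho(c)+o(1)}$.*

*(iii) Let $p=o(\sqrt n)$. Its power under $H_1$ tends to one if and only if*
$$\limsup_{n\to\infty}\frac p{\log n}\le c_*.$$
*If this inequality fails, no test that rejects only when $S_n>0$ is consistent against $H_1$.*

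The constant $c_*$ depends on neither $G$, $q$ nor the error law. The last assertion covers all nonnegative critical values, however they are computed from the data.

## 5. Numerical studies

We ran no new simulations. The table evaluates the leading term of (2.1) for $n=100$, $\alpha=0.05$, standard normal covariates and errors, and Mammen's multipliers.

| $p$ | 2 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Size from (2.1) | 0.047 | 0.037 | 0.025 | 0.010 | 0.002 | 0.00005 |

The collapse occurs where Tan and Zhu (2019) saw it. Their Tables 1–4 report sizes between $0$ and $0.002$ at $(n,p)=(100,8)$, on average somewhat above the formula. They report size $0$ at $(200,12)$, $(400,17)$ and $(600,20)$, where the formula is negligible.

In these four designs $p/\log n$ ranges from $1.74$ to $3.13$. They lie beyond the first threshold and far below $c_*$.

## 6. Discussions

The ICM test fails for two separate reasons. The first is the wild bootstrap's treatment of the diagonal, and it is easily removed. The second is that, beyond $c_*\log n$, a bounded number of close pairs determines $S_n$. The proof of Theorem 3.3 shows that the skewness of the limit then reflects $E(|\eta|^\nu\operatorname{sgn}\eta\mid U)$ with $\nu<1$. Unlike $E(\eta\mid U)$, this function need not vanish under the null. In this range one has to change the statistic, for example by dimension reduction.

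Our results concern a linear null model, i.i.d. covariate components and errors independent of the covariates. The level of the diagonal-free test is proved only for $p=O(\log n)$. Correlated covariates and heteroscedastic errors are not covered.

## 7. Appendix

By passing to subsequences, we may always assume $p/\log n\to c\in[0,\infty]$. The letter $C$ denotes constants. Stochastic orders of bootstrap quantities refer to the joint law of the data and the resampling variables. We write

- $Z_n\ll Z_n'$ if $Z_n/Z_n'=O_p(e^{-\gamma p})$ for some $\gamma>0$;
- $Z_n\doteq Z_n'$ if $\log(Z_n/Z_n')=o_p(p)$.

Let $A$ be the matrix $(K_{jk})$ with its diagonal set to zero, and let $\|\cdot\|$ denote the Euclidean or Frobenius norm. We drop the subscripts of $F_n$ and $L_n$, and set
$$T_s=\sum_{j<k}K_{jk}^s,\qquad D_s=\sum_{j,k,l\ \mathrm{distinct}}K_{jk}^sK_{jl}^s,\qquad R=\sum_j\Big(\sum_{k\ne j}K_{jk}\Big)^2=2F^2+D_1.$$
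Put $m_s(x)=EK(x,\xi)^s$ for $x\in\mathbb R$, and $M_s(x)=\prod_im_s(x_i)$ for $x\in\mathbb R^p$.

Let $\mathcal T$ be the positive semidefinite operator $\mathcal Tf(x)=E[K(x,\xi)f(\xi)]$ on $L^2$ of the law of $\xi$, and let $\lambda$ be its largest eigenvalue. Because of the factor $e^{xy}$, the kernel is not $\pi_0$-almost everywhere a product of a function of $x$ and a function of $y$. In particular, $\lambda^2<\operatorname{tr}\mathcal T^2=\kappa_2$.

We use three classical results.

**(F1)** If $s=s_p>0$ is bounded and $s\sqrt p\to\infty$, then
$$\mathbb P\{\log K_{12}>p\Lambda'(s)\}\sim\frac{e^{-pJ(s)}}{s\sqrt{2\pi p\Lambda''(s)}}.$$
This applies because $\log K_{12}$ is a sum of $p$ i.i.d. nonlattice variables whose moment generating function is finite near $0$ and on $[0,\infty)$. For $s$ bounded away from zero it is Petrov's (1965) uniform Bahadur–Rao theorem. For $s\to0$ it is Cramér's theorem (Petrov 1975, Chapter VIII).

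**(F2)** Let $g_n$ be symmetric indicator functions. If $NEg_n(X_1,X_2)\to\mu$ and $n^3E[g_n(X_1,X_2)g_n(X_1,X_3)]\to0$, then $\sum_{j<k}g_n(X_j,X_k)$ is asymptotically Poisson with mean $\mu$ (Silverman and Brown 1978).

**(F3)** Let $\mathcal Q(Z;\delta)=\sup_x\mathbb P(x\le Z\le x+\delta)$. For independent $Z_i$, the Kolmogorov–Rogozin inequality states that $\mathcal Q(\sum Z_i;\delta)\le C\{\sum_i(1-\mathcal Q(Z_i;\delta))\}^{-1/2}$ (Petrov 1975, Chapter III).

**Lemma 1.** *Let $0<s=s_n\to s_0\in[0,\infty)$ and $\limsup pJ(s)/\log N\le1$. There is $\gamma>0$ such that, with $\theta_n=e^{-\gamma pJ(s)}$ and $\mathcal E_s=\{x:M_s(x)\le\theta_nn\kappa_s^p\}$, for all large $n$,*
$$E[K_{12}^s;X_1\notin\mathcal E_s]\le\theta_n\kappa_s^p,\qquad E[K_{12}^sK_{13}^s;X_1\in\mathcal E_s]\le\theta_nn\kappa_s^{2p}.$$

**Proof.** The second bound follows by conditioning on $X_1$. For the first, let $f_s=m_s/\kappa_s$, the marginal density of $\pi_s$. We claim that there are $\delta\in(0,1)$ and $g>0$ such that, for large $n$,
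$$\log Ef_s(\xi)^{1+\delta}\le\delta(1/2-g)J(s). \tag{7.1}$$

Suppose $s_0>0$. The difference $J(s_0)-2E[f_{s_0}\log f_{s_0}]$ is the mutual information of $\pi_{s_0}$. It is positive, since $\pi_{s_0}$ is not a product measure. As $\delta\downarrow0$, $\delta^{-1}\log Ef_{s_0}^{1+\delta}\to E[f_{s_0}\log f_{s_0}]$. Continuity in $s$ now gives (7.1).

Suppose $s_0=0$, and put $v=\mathrm{Var}(\xi^2)/4$. The function $(f_s(x)-1)/s$ has mean zero, is dominated by $C(1+x^2)$, and tends to $-(x^2-E\xi^2)/2$. Hence $\log Ef_s^{1+\delta}\sim\delta(1+\delta)vs^2/2$. On the other hand, $J(s)\sim\Lambda''(0)s^2/2$, and $\Lambda''(0)=2v+(E\xi^2)^2>2v$. This gives (7.1) for small $\delta$.

For large $n$ we have $\log n\ge(1-g)pJ(s)/2$. Therefore
$$E[M_s(X);X\notin\mathcal E_s]\le\kappa_s^p(\theta_nn)^{-\delta}(Ef_s^{1+\delta})^p\le\kappa_s^pe^{\delta(\gamma-g/2)pJ(s)}.$$
Take $\gamma=\delta g/4$. $\square$

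**Lemma 2.** *Let $0<c\le\infty$ and $u>0$.*

*(a) With probability tending to one, the pairs $\{j,k\}$ with $K_{jk}>ua_n$ are disjoint.*

*(b) Their number is asymptotically Poisson with mean $u^{-\nu}$. If $\nu>0$, the point process $\{K_{jk}/a_n\}_{j<k}$ converges to $\{\Gamma_i^{-1/\nu}\}$ on $(0,\infty]$, and $a_n^\nu\doteq N\kappa_\nu^p$.*

*(c) For $s>\nu$, $\ Na_n^{-s}E[K_{12}^s;K_{12}\le ua_n]\to\nu u^{s-\nu}/(s-\nu)$.*

**Proof.** On bounded intervals, $J(s)\asymp s^2$ and $\Lambda''(s)\asymp1$. Apply (F1) at the solutions of $pJ(s)=(1\pm\delta)\log N$, with $\delta>0$ arbitrarily small. It follows that $\log a_n=p\Lambda'(\nu_n)$ for some $\nu_n$ with $pJ(\nu_n)\sim\log N$. Hence $\nu_n\to\nu$ and $\nu_n\sqrt p\asymp\sqrt{\log n}$. By (F1) again,
$$N\kappa_{\nu_n}^pa_n^{-\nu_n}=Ne^{-pJ(\nu_n)}\asymp\sqrt{\log n}. \tag{7.2}$$
This proves the last assertion of (b).

Put $\Psi_n(y)=N\mathbb P(K_{12}>a_ne^{-y})$. If $p\Lambda'(t)=\log a_n-y$, then $p\{J(\nu_n)-J(t)\}$ lies between $ty$ and $\nu_ny$. For fixed $y$, we have $t-\nu_n=O(1/p)=o(\nu_n)$, so (F1) gives $\Psi_n(y)\to e^{\nu y}$. It also gives $\Psi_n(y)\le Ce^{\nu_ny}$ for all $y\ge0$ with $t\ge\nu_n/2$.

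Any larger $y$ is at least $p\nu_n/C\ge\sqrt{\log n}/C$. For such $y$ we use Markov's inequality and (7.2). Altogether,
$$\Psi_n(y)\le C(1+y)e^{\nu_ny},\qquad y\ge0.$$
Part (c) follows by dominated convergence in $\int_0^usx^{s-1}\{\Psi_n(-\log x)-\Psi_n(-\log u)\}\,dx$.

Now apply Lemma 1 with $s=\nu_n$, so that $\theta_n\le n^{-\gamma}$ for large $n$. By Markov's inequality and (7.2),
$$N\mathbb P(K_{12}>ua_n,\ X_1\notin\mathcal E_s)=O(\theta_n\sqrt{\log n}),$$
$$n^3\mathbb P(K_{12}>ua_n,\ K_{13}>ua_n,\ X_1\in\mathcal E_s)=O(\theta_n\log n).$$
Both tend to zero, which proves (a).

They also show that (F2) applies to the indicator of $\{K_{12}/a_n\in B,\ X_1,X_2\in\mathcal E_s\}$, where $B$ is a finite union of intervals bounded away from zero. The restriction to $\mathcal E_s$ changes the count with vanishing probability. Convergence of these counts gives (b). $\square$

**Lemma 3.** *Let $c<\infty$ and fix $s\in(0,\infty)$.*

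*(a) If $s\le\nu$, then $T_s\doteq N\kappa_s^p$, $\max_{j<k}K_{jk}^s=o_p(T_s)$ and $D_s\ll T_s^2$. If $s<\nu$, then $T_s/(N\kappa_s^p)\to1$ in probability.*

*(b) If $s>\nu$, then $T_s/a_n^s\to\sum_i\Gamma_i^{-s/\nu}$ in distribution.*

*(c) $L\ll nF$ and $R=O_p(FL)$. If $\nu\ge1$, then $F=o_p(L)$ and $R=o_p(FL)$.*

*(d) If $\nu\ge2$, then $\operatorname{tr}A^4=o_p(F^4)$.*

**Proof.** (a) By Lemma 1, the terms of $D_s$ with $X_j\in\mathcal E_s$ have total mean at most $\theta_nn^4\kappa_s^{2p}$. The other terms sum to at most
$$\Big(\sum_{j:X_j\notin\mathcal E_s}\sum_{k\ne j}K_{jk}^s\Big)^2=O_p(\theta_n^2n^4\kappa_s^{2p}).$$
Hence $D_s\ll(N\kappa_s^p)^2$.

If $s=\nu$, Lemma 2(b) and $\sum\Gamma_i^{-1}=\infty$ give $T_\nu/a_n^\nu\to\infty$ in probability, while $\max_{j<k}K_{jk}=O_p(a_n)$. Together with $T_\nu=O_p(N\kappa_\nu^p)$ and $a_n^\nu\doteq N\kappa_\nu^p$, this proves the claims.

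If $s<\nu$, choose $g>0$ with $\log N\ge p\{J(s)+3g\}$ for large $n$. Then choose $\delta>0$ with
$$\Lambda(s+s\delta)-(1+\delta)\Lambda(s)\le\delta\{J(s)+g\}.$$
For $t_n=e^{p\{J(s)+2g\}}=o(N)$, Markov's inequality gives $E[K_{12}^s;K_{12}^s>t_n\kappa_s^p]\le e^{-\delta gp}\kappa_s^p$.

Discard the terms of $T_s$ that exceed $t_n\kappa_s^p$ or have an endpoint outside $\mathcal E_s$. Their total mean is $o(N\kappa_s^p)$. The remaining sum has variance at most $(Nt_n+\theta_nn^4)\kappa_s^{2p}=o(N^2\kappa_s^{2p})$. This proves both the law of large numbers and the bound on the maximum.

(b) This follows from Lemma 2(b) and (c) by letting $u\downarrow0$.

(c) If $\nu<1$, part (b) gives $L=O_p(F)$. The claims follow because $R\le4L^2$ and $1\ll n$.

Let $\nu\ge1$ and put $s=\min(\nu,2)$. By (a), (b) and Lemma 2(b),
$$L\doteq N\kappa_1^p,\qquad F\doteq(N\kappa_s^p)^{1/s}. \tag{7.3}$$
Thus $L/(nF)\doteq n^{1-2/s}(\kappa_1/\kappa_s^{1/s})^p\ll1$, where Jensen's inequality is used for $s>1$. Also $F^2\le L\max_{j<k}K_{jk}=o_p(L^2)$.

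It remains to show $D_1=o_p(FL)$. For $s=1$, we have $D_1\ll L^2\doteq FL$. For $s>1$, take $f$ of norm one in $L^{s/(s-1)}$ with $\langle f,m_1\rangle=\|m_1\|_s$. Since $m_1=\mathcal T1$, the Cauchy–Schwarz inequality for $\mathcal T$ and Hölder's inequality give
$$\|m_1\|_s^2\le\langle1,\mathcal T1\rangle\langle f,\mathcal Tf\rangle<\kappa_1\kappa_s^{1/s}.$$
The last inequality is strict because the kernel is not a product. Subadditivity of $x^{s/2}$ and Jensen's inequality given $X_j$ yield
$$ED_1^{s/2}\le nE\{n^2M_1(X)^2\}^{s/2}=n^{1+s}\|m_1\|_s^{sp}.$$
Hence $D_1=O_p(n^{2+2/s}\|m_1\|_s^{2p})\ll FL$ by (7.3).

(d) The terms of $\operatorname{tr}A^4$ with a repeated index total at most $2D_2+4T_4$. This is $o_p(T_2^2)$ by (a). The other terms have total mean at most $n^4(\operatorname{tr}\mathcal T^4)^p\le n^4(\lambda^2\kappa_2)^p\ll T_2^2$. $\square$

We next control the effect of estimation. Let $\mathbf X$ be the design matrix and $P$ its hat matrix, so that $\hat\eta=\eta-P\eta$.

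For $p=o(n)$, we have $\lambda_{\min}(\mathbf X^\top\mathbf X)\ge n/C$ with probability tending to one. Indeed, with $\lfloor n/4\rfloor$ columns, $\lambda_{\min}/n\to E\xi^2/4$ (Bai and Yin 1993), and deleting columns cannot decrease $\lambda_{\min}$. Moreover, $\max_j\|X_j\|^2=O_p(p+\log n)$, and $E\|\mathbf X^\top\eta\|^2\le Cnp$ because $E(\eta X)=0$. Therefore
$$\max_jP_{jj}=O_p\{(p+\log n)/n\},\qquad\|P\eta\|^2=O_p(p). \tag{7.4}$$

**Lemma 4.** *Let $p=o(n)$.*

*(a) If $E(yy^\top\mid\mathbf X)\preceq CI_n$, then $S(y-Py)-S(y)=O_p(p\|PA\|)=O_p(pF)$.*

*(b) If $c<\infty$, then $\|PA\|\ll F$.*

*(c) If $c\le c_*$, then $S_n-S(\eta)=o_p(F+r_n^2L)$.*

**Proof.** For every $y$,
$$|S(y-Py)-S(y)|\le\|Py\|\,\|PAy\|+\|PA\|\,\|Py\|^2. \tag{7.5}$$
In (a), the conditional means of $\|Py\|^2$ and $\|PAy\|^2$ are at most $Cp$ and $C\|PA\|^2$. This proves (a).

For (b), we use $\|PA\|^2=O_p(\|A\mathbf X\|^2/n)$. If $c>0$, then $\|A\mathbf X\|^2\le R\max_j\|X_j\|^2=O_p(pFL)$, and $L\ll nF$ gives the claim. If $c=0$, apply the operator $\mathcal T^{\otimes p}$, whose norm is $\lambda^p$, to the function $x\mapsto\|x\|$. This gives
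$$n^{-1}E\|A\mathbf X\|^2\le Cp(n+n^2\lambda^{2p})\ll n^2\kappa_2^p\doteq F^2.$$

For (c), let $\mathbf g=(G(U_j))_{j\le n}$. The Cauchy–Schwarz inequality gives $E[K_{12}\|X_1\|\,|G(U_2)|]\le C\sqrt p\,\kappa_1^p$. By Lemma 3(c) and (7.3),
$$\|PA\mathbf g\|^2=O_p(\|\mathbf X^\top A\mathbf g\|^2/n)=O_p\{p(N\kappa_1^p)^2/n\}\ll FL.$$
Take $y=\varepsilon+r_n\mathbf g$ in (7.5), and use (7.4), part (b) and $r_n\sqrt{FL}\le F+r_n^2L$. $\square$

The last lemma is a joint version of de Jong's (1987) central limit theorem for quadratic forms.

**Lemma 5.** *Let $Z_j$ be i.i.d. with mean zero, variance one and $EZ_1^8<\infty$. Let $B=B_n$ be symmetric with zero diagonal, let $|B|=(|B_{jk}|)$, and let $d=d_n\in\mathbb R^n$. Suppose that*
$$\sum_{j<k}B_{jk}^2\to1,\qquad\operatorname{tr}|B|^4\to0,\qquad\|d\|\to d_0<\infty,\qquad\max_j|d_j|\to0.$$
*Then $\sum_{j<k}B_{jk}Z_jZ_k$ and $\sum_jd_j(Z_j^2-1)$ converge jointly to independent centred normal variables with variances $1$ and $d_0^2\,\mathrm{Var}(Z_1^2)$.*

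**Proof.** Put $\zeta_k=\sum_{j<k}B_{jk}Z_j$. For $x,y\in\mathbb R$, the variables $xZ_k\zeta_k+yd_k(Z_k^2-1)$ are martingale differences. Their conditional variances sum to
$$x^2\sum_k\zeta_k^2+y^2\|d\|^2\mathrm{Var}(Z_1^2)+2xy\,EZ_1^3\sum_kd_k\zeta_k.$$
The sum $\sum\zeta_k^2$ has mean tending to one and variance at most $C\operatorname{tr}|B|^4$. Also $E(\sum d_k\zeta_k)^2\le\|d\|^2(\operatorname{tr}|B|^4)^{1/2}\to0$. The fourth moments of the differences sum to at most $C(\operatorname{tr}|B|^4+\sum d_k^4)\to0$. The martingale central limit theorem applies. $\square$

**Proof of Theorem 2.1.** We may take $\sigma=1$. With $y_j=\hat\eta_jV_j$, the bootstrap residual vector is $y-Py$, and
$$ICM_n^*-\hat\sigma^2=\frac1n\sum_j\hat\eta_j^2(V_j^2-1)-\frac{y^\top Py}n+\frac2nS(y-Py). \tag{7.6}$$

*Step 1. The diagonal terms.* Given $\mathbf X$, the variables $\hat\eta_j$ and $(P\varepsilon)_j$ are linear in the errors, with coefficient norms at most $1$ and $P_{jj}^{1/2}$. Hence
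$$E(\hat\eta_j^8\mid\mathbf X)\le C,\qquad E\{(P\varepsilon)_j^4\mid\mathbf X\}\le CP_{jj}^2. \tag{7.7}$$
So $d_j=\hat\eta_j^2/\sqrt n$ satisfies $\|d\|^2\to E\varepsilon^4$ and $\max_jd_j\to0$ in probability. By Lindeberg's theorem, $\sqrt n$ times the first term of (7.6) is conditionally asymptotically $N(0,b^2)$.

The bootstrap mean of $y^\top Py$ is $\sum P_{jj}\hat\eta_j^2$. This equals $p+o_p(p)$, because $\sum P_{jj}\varepsilon_j^2=p+O_p(\sqrt p)$ and $\sum P_{jj}(P\varepsilon)_j^2=o_p(p)$ by (7.4). Its bootstrap variance is at most $C\sum_{j,k}P_{jk}^2\hat\eta_j^2\hat\eta_k^2=O_p(p)$. Hence $y^\top Py=p+o_p(p)$.

*Step 2. The off-diagonal terms.* Put $v_n^2=2\kappa_2^p$. Lemma 4(a) applies to both $\varepsilon$ and $y$. Along a subsequence, $n\kappa_2^{p/2}$ either tends to zero or is bounded away from zero.

In the first case $F=o_p(1)$. Then $S_n/n$, $S(y-Py)/n$ and $v_n$ are all $o_p(p/n)$.

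In the second case $c\le2/|\Lambda(2)|<2/J(2)$, so $\nu>2$. Lemmas 3 and 4 give
$$2F/n=v_n\{1+o_p(1)\},\qquad S_n=S(\varepsilon)+o_p(F),\qquad S(y-Py)=S(y)+o_p(F).$$
By Lemmas 3(d) and 5, $S(\varepsilon)/F$ is asymptotically standard normal.

For the bootstrap, take $B_{jk}=A_{jk}\hat\eta_j\hat\eta_k/F$. Given $\mathbf X$, we have three bounds, the last two by (7.7):

- $F^{-2}\sum_{j<k}K_{jk}^2\varepsilon_j^2\varepsilon_k^2$ has mean one and variance at most $C\operatorname{tr}A^4/F^4$.
- $F^{-2}\sum_{j<k}K_{jk}^2(\hat\eta_j\hat\eta_k-\varepsilon_j\varepsilon_k)^2$ has mean at most $C\max_jP_{jj}$.
- $\operatorname{tr}|B|^4$ has mean at most $C\operatorname{tr}A^4/F^4$.

Thus the conditions of Lemma 5 hold in probability. Given the data, $S(y)/F$ is asymptotically standard normal and independent of the normalized first term of (7.6).

*Step 3. The rejection probability.* Put $\omega_n^2=v_n^2+b^2/n$. In both cases of Step 2, the critical value is
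$$\hat\sigma^2+z_\alpha\omega_n-p/n+o_p(\omega_n+p/n),$$
and $ICM_n=\hat\sigma^2+v_nZ_n+o_p(p/n)$ with $Z_n\to N(0,1)$. So the test rejects when $Z_n>x_n+o_p(\bar x_n)$, where
$$x_n=(z_\alpha\omega_n-p/n)/v_n,\qquad\bar x_n=(\omega_n+p/n)/v_n.$$
The number $x_n$ is the argument of $\Phi$ in (2.1). If $\bar x_n$ is bounded, the result follows.

If $\bar x_n\to\infty$, it suffices to show $|x_n|\asymp\bar x_n$. For $\tau=0$, this holds because $\omega_n=v_n$. For $\tau>0$, we must have $v_n=o(n^{-1/2})$. Otherwise $p=O(\log n)$ and $\bar x_n=O(1)$ along a subsequence. Thus $\omega_n\sim b/\sqrt n$, and the assumption on $p/\sqrt n$ gives $|x_n|\asymp\bar x_n$. $\square$

**Proof of Theorem 2.2.** Put $e_n=n^{-1/2}+n\kappa_1^p$, and note that $e_n\ge n^{1/4}\kappa_1^{p/2}$. By (7.4), $\sum_j(P\eta)_j^4=O_p(p^2)=o_p(n)$. Hence $n^{-1}\sum\hat\eta_j^4\to E\eta^4$ in probability. Also $\max_j\hat\eta_j^2=O_p(n^{1/4}+p)$.

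It follows that $\sqrt n$ times the first term of (7.6) is conditionally asymptotically $N(0,\tau^2E\eta^4)$. The second term is $O_p(\max_jP_{jj})=o_p(n^{-1/2})$. Applying Lemma 4(a) to $y/\max_j|\hat\eta_j|$ shows that the third term is
$$O_p\big(pF\max_j\hat\eta_j^2/n\big)=O_p(p^2n^{1/4}\kappa_2^{p/2})=o_p(e_n),$$
since $\kappa_2<\kappa_1$. The critical value is therefore $\hat\sigma^2+z_\alpha\tau(E\eta^4/n)^{1/2}+o_p(e_n)$.

It remains to show that $2S_n/n=n\kappa_1^pQ+o_p(e_n)$. For $c<c_*$, this follows from Lemma 3(a) and Theorem 3.2, which is proved independently below. For $c\ge c_*$, we have $pn\kappa_1^p=o(n^{-1/2})$, because $c_*>2/|\Lambda(1)|$. The claim then follows from
$$|S_n|\le\sum_{j<k}K_{jk}(|\eta_j|+\|P\eta\|)(|\eta_k|+\|P\eta\|)=O_p(pn^2\kappa_1^p).\qquad\square$$

**Proof of Theorem 3.1.** Lemma 4(a) and (b) give $S_n=S(\varepsilon)+o_p(F)$. Part (1) follows from Lemmas 3(d) and 5, applied conditionally on $\mathbf X$.

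For (2), Lemma 3(b) gives $F=O_p(a_n)$. Let $S_u$ be the part of $S(\varepsilon)$ coming from the pairs with $K_{jk}>ua_n$. When these pairs are disjoint, their error products are conditionally i.i.d. By Lemma 2(a) and (b), $S_u/a_n$ converges to the series in the theorem restricted to $\Gamma_i^{-1/\nu}>u$. By Lemma 2(c),
$$E\{S(\varepsilon)-S_u\}^2/a_n^2\to\sigma^4\nu u^{2-\nu}/(2-\nu). \tag{7.8}$$
The full series converges almost surely, since $E(\varepsilon\varepsilon')=0$ and $\sum\Gamma_i^{-2/\nu}<\infty$. Let $u\downarrow0$. $\square$

From now on, a tilde marks a quantity computed from the last $p-q$ components of the covariates. Thus $K_{jk}=\tilde K_{jk}K(U_j,U_k)$, and the $\tilde K_{jk}$ are independent of all $(U_j,\varepsilon_j)$. Lemmas 2 and 3 apply to them with the same $c$ and $\nu$.

**Proof of Theorem 3.2.** Let $\psi_{jk}$ be a common symmetric function of $(U_j,\varepsilon_j)$ and $(U_k,\varepsilon_k)$. Disjoint pairs give independent values. So, given the $\tilde K_{jk}$, the sum $\sum_{j<k}\tilde K_{jk}\psi_{jk}$ has mean $\tilde L\,E\psi_{12}$ and variance at most $\tilde R\,E\psi_{12}^2$. By Lemma 3(c), $\tilde R=o_p(\tilde F\tilde L)$.

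Taking $\psi_{jk}=K(U_j,U_k)$ gives $L=\kappa_1^q\tilde L\{1+o_p(1)\}$.

Next, $F^2/\tilde F^2$ is an average of the $K(U_j,U_k)^2$ with weights independent of the $U_j$. Markov's inequality for the total weight of the pairs with $K(U_j,U_k)\le\delta$ gives
$$\mathbb P(F^2<\delta^2\tilde F^2/2)\le2\,\mathbb P\{K(U,U')\le\delta\}.$$
Hence $\tilde F=O_p(F)$.

Finally, $\psi_{jk}=(\eta_j\eta_k-\varepsilon_j\varepsilon_k)K(U_j,U_k)$ has mean $r_n^2\kappa_1^qQ$ and second moment $O(r_n^2)$. Thus
$$S(\eta)-S(\varepsilon)=r_n^2QL\{1+o_p(1)\}+o_p(r_n\sqrt{FL}).$$
Together with Lemma 4(c) and $E\{S(\varepsilon)^2\mid\mathbf X\}=\sigma^4F^2$, this proves (3.1).

Lemma 3(c) gives $F=o_p(L)$. By (7.3), the exponent of $(F/L)^{1/2}$ is minus the expression in braces in (3.2), evaluated at $s=\min(\nu,2)$. That expression vanishes at $s=1$ and has derivative $\{1-cJ(s)/2\}/s^2$. Hence $\min(\nu,2)$ is its maximizer, and the maximum is positive exactly when $\nu>1$. $\square$

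**Proof of Theorem 3.3.** Whenever $p=o(\sqrt n)$, (7.4) gives $\max_j|(P\eta)_j|\le\max_jP_{jj}^{1/2}\|P\eta\|=o_p(1)$. Since $\sum_{j<k}\tilde K_{jk}(1+|\eta_j|+|\eta_k|)=O_p(\tilde L)$, we obtain
$$\sum_{j<k}K_{jk}|\hat\eta_j\hat\eta_k-\eta_j\eta_k|=o_p(\tilde L). \tag{7.9}$$
Here $\nu<1$, so $\tilde L=O_p(\tilde a_n)$. We may therefore replace the summands of $S_n$ by $\tilde K_{jk}h_{jk}$, where $h_{jk}=\eta_j\eta_kK(U_j,U_k)$.

By Lemma 2(c), the summands with $\tilde K_{jk}\le u\tilde a_n$ have expected absolute sum at most $Cu^{1-\nu}\tilde a_n$ for large $n$. Lemma 2(a) and (b) handle the other summands. Letting $u\downarrow0$ proves (3.3). The same argument applies under any null model.

The points $\Gamma_i^{-1/\nu}h_i$ form a Poisson process. Its intensity gives mass $\vartheta_+x^{-\nu}$ to $(x,\infty)$ and $\vartheta_-x^{-\nu}$ to $(-\infty,-x)$, where $\vartheta_\pm=E(h_\pm)^\nu$. So the limit in (3.3) depends only on $\nu$ and $\vartheta_\pm$.

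By (A3), $\vartheta_->0$. With $m(u)=E(|\eta|^\nu\operatorname{sgn}\eta\mid U=u)$, positive definiteness of $K^\nu$ gives
$$\vartheta_+-\vartheta_-=E[m(U)m(U')K(U,U')^\nu]\ge0.$$
Thus the skewness $(\vartheta_+-\vartheta_-)/(\vartheta_++\vartheta_-)$ lies in $[0,1)$.

Consider the null model whose error equals $t(1-w)$ with probability $w$ and $-tw$ with probability $1-w$, where $t>0$ and $0<w\le1/2$. This error satisfies (A2). The corresponding skewness is
$$\Big(\frac{1-x}{1+x}\Big)^2,\qquad x=\Big(\frac w{1-w}\Big)^{1-\nu}.$$
Since $\nu<1$, it takes every value in $[0,1)$. Choose $w$ to match the skewness, and then $t$ to match $\vartheta_++\vartheta_-$. The two limits now coincide.

For the last assertion, it suffices to show that the limits of $S_n/\tilde a_n$ and $S_n/W_n$ have no atoms. Represent the limiting points as a constant times $\pm\Gamma_i^{-1/\nu}$, with i.i.d. signs. Given the signs and $\Gamma_2,\Gamma_3,\dots$, the variable $\Gamma_1$ is uniform on $(0,\Gamma_2)$. For $v>0$, the maps $x\mapsto x+a$ and $x\mapsto(x+a)/\sqrt{x^2+v}$ take each value at most twice. Hence both laws are continuous. $\square$

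**Proof of Theorem 4.1.** The resampled errors have mean zero and variance at most $\hat\sigma^2\le\|\eta\|^2/n$. Chebyshev's inequality gives $\hat t_\alpha=O_p(F)$.

*Step 1. Size and small alternatives.* Suppose either that $H_0$ holds and $c<\infty$, or that $c\le c_*$ and $r_n^2L/F\to0$. In both cases $r_n\to0$ and $S_n=S(\varepsilon)+o_p(F)$. Also $\|\hat\eta-\varepsilon\|^2=o_p(n)$. So the empirical law of the centred residuals converges in probability to the law of $\varepsilon$ in the quadratic Wasserstein distance.

Following Bickel and Freedman (1981), let $(\varepsilon_j^*,\varepsilon_j^\circ)$ be i.i.d. draws from an optimal coupling of these two laws. Both are centred, so, given the data,
$$E^*\{S(\varepsilon^*)-S(\varepsilon^\circ)\}^2=F^2E^*(\varepsilon_1^*\varepsilon_2^*-\varepsilon_1^\circ\varepsilon_2^\circ)^2=o_p(F^2).$$
Let $\Phi_n$ be the distribution function of $S(\varepsilon)/F$ given $\mathbf X$, and $\Phi_n^*$ that of $S(\varepsilon^*)/F$ given the data. We have shown that their Lévy distance is $o_p(1)$. We claim that
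$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E\sup_x\{\Phi_n(x+\delta)-\Phi_n(x)\}=0. \tag{7.10}$$

For $\nu\ge2$, this follows from the conditional normal limit in the proof of Theorem 3.1.

For $\nu<2$, choose $\delta_0>0$ with $\mathcal Q(\varepsilon\varepsilon';3\delta_0)<1$. Let $N_u$ count the pairs with $K_{jk}>ua_n$, and let $0<v<u$. If the pairs above $va_n$ are disjoint, then (F3), applied to $S_v$ given $\mathbf X$, yields
$$\mathcal Q\{S(\varepsilon);\delta_0ua_n\mid\mathbf X\}\le\min(1,CN_u^{-1/2})+\mathbb P\{|S(\varepsilon)-S_v|>\delta_0ua_n\mid\mathbf X\}.$$
Take expectations, and let first $n\to\infty$, then $v\downarrow0$, then $u\downarrow0$. The right side vanishes by Lemma 2(b) and (7.8). Since $F=O_p(a_n)$, this proves (7.10).

By (7.10), $\sup_x|\Phi_n^*(x)-\Phi_n(x)|=o_p(1)$ and $\Phi_n(\hat t_\alpha/F)=1-\alpha+o_p(1)$. It also shows that $\Phi_n(S_n/F)$ is asymptotically uniform on $(0,1)$. The rejection probability therefore tends to $\alpha$.

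*Step 2. Consistency.* If $c\le c_*$ and $r_n^2L/F\to\infty$, then (3.1) gives $S_n/F\to\infty$ in probability. The power tends to one, which completes (ii). Since $F=o_p(L)$, this includes $r_n=1$, and so proves the sufficiency in (iii).

*Step 3. Inconsistency.* Suppose that $H_1$ holds, $p=o(\sqrt n)$ and $c_*<c\le\infty$. Let $\tilde K_{\max}=\max_{j<k}\tilde K_{jk}$ and
$$\mathcal A_\delta=\{\tilde L-\tilde K_{\max}<\delta\tilde K_{\max}\}.$$
We first show that $\liminf\mathbb P(\mathcal A_\delta)>0$ for every $\delta>0$.

If $0<\nu<1$, Lemma 2 bounds this lower limit below by $\mathbb P(\sum_{i\ge2}\Gamma_i^{-1/\nu}<\delta\Gamma_1^{-1/\nu})$. This is positive, because $\Gamma_1$ is uniform on $(0,\Gamma_2)$ given the other points. If $\nu=0$, then with probability tending to $e^{-1}$ exactly one $\tilde K_{jk}$ exceeds $\tilde a_n$. By Lemma 2(c), the others sum to $o_p(\tilde a_n)$.

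By (A3), there is $t>0$ with $p_0=\mathbb P(h<-3t)>0$. Condition on the $\tilde K_{jk}$ and suppose that $\mathcal A_\delta$ occurs. Then $S(\eta)/\tilde K_{\max}$ is a copy of $h$ plus a remainder whose mean absolute value is at most $\delta E|h|$. For small $\delta$, it is less than $-2t$ with conditional probability at least $p_0/2$. By (7.9),
$$\liminf_{n\to\infty}\mathbb P(\mathcal A_\delta,\ S_n<-t\tilde K_{\max})>0. \tag{7.11}$$
This proves the last assertion of (iii).

It remains to bound $\hat t_\alpha$ from below on $\mathcal A_\delta$. The term of $S(\varepsilon^*)$ belonging to the maximizing pair is nonnegative with bootstrap probability at least $1/2$. The sum of the other terms has bootstrap mean zero and standard deviation at most $\hat\sigma^2\delta\tilde K_{\max}$. With probability tending to one, $\hat\sigma^2\le E\eta^2+1$. For small $\delta$ we then have
$$\mathbb P^*\{S(\varepsilon^*)\ge-t\tilde K_{\max}\}\ge1/2-C\delta^2/t^2>\alpha,$$
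so $\hat t_\alpha\ge-t\tilde K_{\max}$. By (7.11), the test accepts with probability bounded away from zero. $\square$
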